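# A short proof of the basket facet theorem for the acyclic coloring polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *basket* is a graph formed by an even cycle and a clique that share one edge. Braga and Marenco determined which of their basket inequalities define facets of the acyclic coloring polytope of a basket, assuming that there are more colors than clique vertices. We give a short, self-contained proof of this characterization. Once the inequality is written as a covering constraint, sufficiency follows from one exchange of two colors and from breaking a two-colored cycle at a single vertex. The argument extends to an even cycle carrying disjoint cliques of equal size, where it shows that a published facet statement needs the additional hypothesis that the cliques do not cover the cycle. We also reprove that a 1-replicated two-color inequality defines a facet for its supporting graph when the number of colors exceeds the acyclic chromatic number.

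**Mathematics Subject Classification.** 90C10, 05C15, 90C57.

**Keywords.** Acyclic coloring, facets, covering inequalities.

## 1. Introduction

Throughout this paper, a *coloring* of a graph gives different colors to adjacent vertices. It is *acyclic* if every cycle carries at least three colors, and $\chi_A(G)$ denotes the least number of colors in an acyclic coloring of $G$. The notion goes back to Grünbaum [7], and Coleman and Cai [5] connected it with the estimation of sparse Hessian matrices.

Braga, Delle Donne and Marenco [2] began the polyhedral study of the problem, using an assignment model of the kind employed for classical coloring (see, *e.g.*, [8]). Braga and Marenco examined the disjunctive rank of the resulting inequalities in [3], and introduced families that combine even cycles with cliques in [4]. The main result of the latter paper, [4, Theorem 3.3], characterizes the basket inequalities that define facets for the basket graph. Its proof, the only one we know of, uses three types of solutions, fourteen claims about coefficients, and an earlier formula for the dimension of the polytope.

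We prove the same theorem with two claims and without the dimension formula. The assignment equations turn the basket inequality into the statement that a sum of binary variables is at least 1. This sum vanishes on certain colorings in which the cycle has only two colors, and all the solutions we need are small modifications of those colorings. Exchanging two colors with the help of a third gives the first claim, and recoloring one vertex of the cycle gives the second. Necessity reduces to counting colors.

Like [4], we use the standard indirect method for proving facetness [9], and several of our individual comparisons of solutions also occur in [4]. The saving comes from the covering form and from obtaining the comparisons in one construction, whose feasibility is checked once. Producing tight solutions by single changes to an infeasible point is familiar from minimal cover inequalities [1]. Equating coefficients through exchanges is familiar from set covering polytopes [6], and swapping two colors through a spare one is folklore. No theorem from these works is used.

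Section 2 recalls the model and the facet criterion. Section 3.1 contains the proof of the main theorem. The rest of Section 3 is not needed for it: Section 3.2 proves a corrected form of [4, Theorem 3.6], which is stated there without proof, and Section 3.3 reproves [4, Theorem 3.10]. Section 4 has some closing comments.

## 2. Integer programming formulation

Let $G=(V,E)$ be a graph without isolated vertices, and let $\mathcal C$ be a set of colors. The model of [2] has binary variables $x_{vc}$ and $w_c$, for $v\in V$ and $c\in\mathcal C$. For $U\subseteq V$ and $T\subseteq\mathcal C$, write
$$x(U,T)=\sum_{v\in U}\sum_{c\in T}x_{vc},\qquad w(T)=\sum_{c\in T}w_c .$$
The model minimizes $w(\mathcal C)$ subject to
$$x(\{v\},\mathcal C)=1\qquad\text{for } v\in V,\tag{2.1}$$
$$x_{uc}+x_{vc}\le w_c\qquad\text{for } uv\in E,\ c\in\mathcal C,\tag{2.2}$$
$$x(\mathbf C,\{c,c'\})\le|\mathbf C|-1\qquad\text{for all cycles }\mathbf C\text{ and colors }c\ne c'.\tag{2.3}$$

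A feasible solution thus consists of an acyclic coloring, encoded by $x$, and a binary vector $w$ that equals 1 on the colors in use. For an unused color $c$, both values of $w_c$ are allowed. We denote by $P_S(G,\mathcal C)$ the convex hull of the feasible solutions, and by $H$ the affine space defined by (2.1). We use the indirect method in the following form.

**Lemma 2.1.** *Let $s$ be an affine function that is nonnegative on $P_S(G,\mathcal C)$ and vanishes at some, but not all, feasible solutions. Let $\mathcal F$ be the face on which $s=0$. If every affine function vanishing on $\mathcal F$ agrees on $H$ with a multiple of $s$, then $\mathcal F$ is a facet.*

*Proof.* By hypothesis, the affine hull of $\mathcal F$ is $H\cap\{s=0\}$, a hyperplane of $H$. The polytope lies in $H$ and has a point outside this hyperplane, so its dimension is $\dim\mathcal F+1$. □

## 3. Valid inequalities and facets

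In this section $A=\{c_0,c_1\}$ is a fixed set of two colors.

### 3.1. Basket inequalities

**Definition 3.1** ([4])**.** Let $\mathbf C$ be an induced even cycle of $G$, and let $K$ be a clique meeting it in exactly two vertices $i,j$. Put $P=\mathbf C\setminus K$ and $Q=K\setminus\mathbf C$. For $\mathcal D\subseteq\mathcal C\setminus A$ with $|\mathcal D|\ge|\mathcal C|-|K|$, the *basket inequality* is
$$x(P,A\cup\mathcal D)-x(Q,A)\le|\mathbf C|-3+w(\mathcal D).\tag{3.1}$$

Let $R=\mathcal C\setminus(A\cup\mathcal D)$, so that the bound on $|\mathcal D|$ reads $|R|\le|Q|$. By (2.1) we have $x(P,A\cup\mathcal D)=|\mathbf C|-2-x(P,R)$. On $H$, therefore, (3.1) is the covering inequality
$$s:=x(P,R)+x(Q,A)+w(\mathcal D)-1\ \ge\ 0.\tag{3.2}$$

**Theorem 3.2** ([4])**.** *Every point of $P_S(G,\mathcal C)$ satisfies (3.1).*

*Proof.* In a feasible solution violating (3.2), all three sums vanish. Then no color of $\mathcal D$ is used, $P$ is colored from $A$, and $Q$ is colored from $R$. Since $|R|\le|Q|$, the clique $Q$ exhausts $R$, so $i$ and $j$ are colored from $A$ as well. Thus $\mathbf C$ has only two colors, a contradiction. □

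Let $G_B$ be the graph consisting of the vertices and edges of $\mathbf C$ and $K$. Any cycle of $G_B$ other than $\mathbf C$ passes through a vertex of $Q$, which forms a triangle with its two neighbors on that cycle. Hence
$$\text{a coloring of }G_B\text{ is acyclic if and only if }\mathbf C\text{ has at least three colors.}\tag{3.3}$$
Coloring $\mathbf C$ with exactly three colors and extending to $K$ shows that $\chi_A(G_B)=\max\{3,|K|\}$.

**Theorem 3.3** ([4, Theorem 3.3])**.** *Let $|\mathcal C|>|K|$. Then (3.1) defines a facet of $P_S(G_B,\mathcal C)$ if and only if $|\mathcal D|=|\mathcal C|-|K|$ and $|K|\ge3$.*

*Proof.* The two conditions together say that $|R|=|Q|\ge1$. Let $\mathcal F$ be the face on which $s=0$.

*Necessity.* If the conditions fail, then $|R|+3\le\max\{3,|K|\}=\chi_A(G_B)$. A solution in $\mathcal F$ has $w(\mathcal D)\le1$, so at most $|R|+3$ colors are open to it, and it needs all of them. In particular, $w_{c_0}=w_{c_1}=1$ on $\mathcal F$.

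If $|\mathcal C|\ge4$, then $|\mathcal C|>\chi_A(G_B)$, so any prescribed color can be left unused. Hence the face $w_{c_0}=1$ is proper and contains a solution with $w_{c_1}=0$. It strictly contains $\mathcal F$, which is therefore not a facet. If $|\mathcal C|=3$, then $Q=R=\emptyset$ and every solution uses all three colors. Now $\mathcal F$ is the whole polytope, and again it is not a facet.

*Sufficiency.* Let $|R|=|Q|\ge1$, and note that $\mathcal D\ne\emptyset$. To a coloring $\psi$ associate the point $z(\psi)\in H$ whose $x$-part encodes $\psi$, with $w_c=0$ for the unused colors of $\mathcal D$ and $w_c=1$ for all other colors. Call $s(z(\psi))+1$ the *cost* of $\psi$. It counts the vertices of $P$ colored from $R$, the vertices of $Q$ colored from $A$, and the colors of $\mathcal D$ in use. Acyclic colorings of cost 1 give points of $\mathcal F$.

A *base coloring* colors $\mathbf C$ alternately with $A$ and colors $Q$ bijectively with $R$. It has cost 0 and is not acyclic.

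Let $f=\lambda x+\mu w-\lambda_0$ vanish on $\mathcal F$. Below, $p,q,u$ range over $P$, $Q$, $\mathbf C\cap K$, and $a,r,d$ range over $A$, $R$, $\mathcal D$, respectively.

**Claim 1:** $\lambda_{qr}=\lambda_{qd}$, $\ \lambda_{ua}=\lambda_{ur}$, $\ \lambda_{pa}=\lambda_{pd}$, $\ \lambda_{qa}=\lambda_{qd}+\mu_d$, and $\mu_r=\mu_a=0$.

Take a base coloring in which $u$ has color $a$ and $q$ has color $r$. Let $S$ be the set of vertices of $\mathbf C\setminus\{u\}$ with color $a$, which is nonempty because $|\mathbf C|\ge4$. We exchange the colors of $u$ and $q$ through the spare color $d$, leaving all vertices outside $S\cup\{u,q\}$ unchanged:

| | $S$ | $u$ | $q$ |
|---|:-:|:-:|:-:|
| $\psi_1$ | $d$ | $a$ | $r$ |
| $\psi_2$ | $d$ | $a$ | $d$ |
| $\psi_3$ | $d$ | $r$ | $d$ |
| $\psi_4$ | $a$ | $r$ | $d$ |
| $\psi_5$ | $a$ | $r$ | $a$ |

We pass from $\psi_3$ to $\psi_4$ one vertex of $S$ at a time. Every stage is a coloring, because $uq$ is the only edge inside $S\cup\{u,q\}$ and the colors $a,r,d$ occur nowhere else. Every stage is acyclic by (3.3), because the color of $u$ does not occur on $S$. Every stage has cost 1, due to the vertex $q$ in $\psi_5$ and to the color $d$ before that.

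Thus $f$ vanishes at every stage, and the four transitions give the first four equalities, in order. The third is obtained for $p\in S$, and the sets $S$ for $u=i$ and $u=j$ cover $P$. Finally, $\psi_2$ does not use $r$ and $\psi_3$ does not use $a$. Setting the corresponding $w$-variable to 0 keeps the point in $\mathcal F$, so $\mu_r=\mu_a=0$. This proves Claim 1.

Now fix one base coloring $\varphi$, and put $\alpha=-f(z(\varphi))$ and $\beta_v=\lambda_{v\varphi(v)}$ for each vertex $v$.

**Claim 2:** $\lambda_{pr}=\beta_p+\alpha$, and $\lambda_{vd}+\mu_d=\beta_v+\alpha$ for every $v\in\mathbf C$.

In $\varphi$, recolor either $p$ with $r$, or $v$ with $d$. No neighbor has the new color, and $\mathbf C$ now has three colors. The result is an acyclic coloring of cost 1, so the change takes $f$ from $-\alpha$ to 0. This proves Claim 2.

For $v\in P$, Claim 1 gives $\lambda_{vd}=\beta_v$, so Claim 2 gives $\mu_d=\alpha$. Claim 2 with $v=u$ then gives $\lambda_{ud}=\beta_u$. The two claims now read
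$$\lambda_{vc}=\begin{cases}\beta_v+\alpha&\text{if }(v,c)\in(P\times R)\cup(Q\times A),\\ \beta_v&\text{otherwise,}\end{cases}\qquad \mu_c=\begin{cases}\alpha&\text{if }c\in\mathcal D,\\0&\text{otherwise.}\end{cases}$$
Hence $f-\alpha s$ is constant on $H$, and evaluating at $z(\psi_5)$ shows that the constant is 0. Setting $w_d=1$ in $z(\psi_5)$ gives a feasible solution with $s=1$. By Lemma 2.1, $\mathcal F$ is a facet. □

### 3.2. Basket cycle inequalities

The same proof handles several cliques. We work in the setting of [4, Theorem 3.6].

**Definition 3.4.** Let $G_Q$ consist of a chordless even cycle $\mathbf C$ and pairwise disjoint cliques $K_1,\dots,K_\ell$, where $\ell\ge1$. The cliques have a common size $k\ge3$, and each meets $\mathbf C$ in exactly the two ends of an edge. Put $K=\bigcup_hK_h$, $P=\mathbf C\setminus K$ and $Q=K\setminus\mathbf C$. For $\mathcal D\subseteq\mathcal C\setminus A$ with $|\mathcal D|=|\mathcal C|-k$, the *basket cycle inequality* of [4] is
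$$x(P,A\cup\mathcal D)-x(Q,A)\le|P|-1+w(\mathcal D).\tag{3.4}$$

With $R$ as before, (3.4) again becomes (3.2) on $H$. The proof of Theorem 3.2, applied to each clique, shows that it is valid. Statement (3.3) holds for $G_Q$ with the same proof, and $\chi_A(G_Q)=k$.

**Theorem 3.5.** *In the setting of Definition 3.4, let $|\mathcal C|>k$. Then (3.4) defines a facet of $P_S(G_Q,\mathcal C)$ if and only if $P\ne\emptyset$.*

*Proof.* Suppose that $P\ne\emptyset$. We follow the sufficiency proof of Theorem 3.3, where a base coloring now colors each $K_h\setminus\mathbf C$ bijectively with $R$. In Claim 1, take $u$ and $q$ in the same clique, whose two cycle vertices play the roles of $i$ and $j$.

The only new feature is that $r$ also occurs once in each other clique. These vertices are adjacent to neither $u$ nor $q$, and $S$ never receives $r$, so all stages remain acyclic colorings of cost 1. This gives all of Claim 1 except $\mu_r=0$. For that equality, take a base coloring and recolor with $d$ one vertex of $P$ and all vertices of color $r$. The result is an acyclic coloring of cost 1 that does not use $r$, so $\mu_r=0$. Claim 2 and the conclusion are unchanged.

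Suppose now that $P=\emptyset$. Let $r\in R$, and assume that some feasible solution has $s=0$ and $w_r=0$. The cliques then need a color of $\mathcal D$, so $w(\mathcal D)=1$ and $x(Q,A)=0$. Only $k$ colors remain, so every clique uses both colors of $A$, necessarily on its two cycle vertices. As the cliques cover $\mathbf C$, the cycle has only two colors, a contradiction.

Thus the face $s=0$ lies in the face $w_r=1$, which is proper because $|\mathcal C|>k$. The inclusion is strict, since a solution with all $w_c=1$ and color $c_0$ on a vertex of $Q$ has $s\ge1$. Hence (3.4) does not define a facet. □

The condition $P\ne\emptyset$ is absent from the statement of [4, Theorem 3.6]. A 4-cycle with triangles on two opposite edges, with four available colors, shows that it has to be added.

### 3.3. 1-replicated two-color inequalities

Modifying a two-colored cycle also gives the other facet theorem that is proved in full in [4].

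**Definition 3.6** ([4])**.** Let $P=\{v_1,\dots,v_{2m-1}\}$, with $m\ge2$, be a path of $G$ whose ends are nonadjacent. Let $K$ be a nonempty clique, disjoint from $P$, whose vertices are all adjacent to both ends of $P$. The *1-replicated two-color inequality* is
$$s:=1+(m-1)\,w(A)-x(P\cup K,A)\ \ge\ 0.\tag{3.5}$$

For $k\in K$, we write $\mathbf C_k$ for the cycle $P\cup\{k\}$, which has length $2m$.

**Theorem 3.7** ([4])**.** *Every point of $P_S(G,\mathcal C)$ satisfies (3.5).*

*Proof.* The $m$ cliques $K\cup\{v_1\},\{v_2,v_3\},\dots,\{v_{2m-2},v_{2m-1}\}$ cover $P\cup K$, so each color occurs there at most $m$ times. This settles feasible solutions with $w(A)\le1$. For $w(A)=2$ we need $x(P\cup K,A)\le|P|$, which is clear if $K$ avoids $A$. If exactly one vertex $k\in K$ is colored from $A$, then some vertex of $P$ is not, since $\mathbf C_k$ has at least three colors. If two are, then neither end of $P$ is. □

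Let $G_{P\cup K}$ be the graph having only the vertices and edges required by Definition 3.6. Each of its cycles, other than the $\mathbf C_k$, contains two vertices of $K$ together with a third vertex of $K$ or an end of $P$. These three vertices form a triangle. A coloring is therefore acyclic exactly when every $\mathbf C_k$ has at least three colors.

**Theorem 3.8** ([4, Theorem 3.10])**.** *Let $|\mathcal C|>\chi_A(G_{P\cup K})$. Then (3.5) defines a facet of $P_S(G_{P\cup K},\mathcal C)$.*

*Proof.* Clearly $\chi_A(G_{P\cup K})\ge\max\{3,|K|+1\}$. If $m=2$, then $|K|+1$ colors do not suffice: $v_1$ and $v_3$ would share a color, and $v_2$ would share a color with a vertex of $K$. Hence $R=\mathcal C\setminus A$ satisfies $|R|\ge\max\{2,|K|\}$, and $|R|>|K|$ if $m=2$.

Choose any $k\in K$, either coloring of $\mathbf C_k$ with $A$, and any distinct $r,r'\in R$. Extend to a coloring $\varphi$ by giving $K\setminus\{k\}$ distinct colors from $R\setminus\{r\}$, also avoiding $r'$ if $m=2$. Consider three ways of modifying $\varphi$:

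- (a) Recolor one vertex of $\mathbf C_k$ with $r$.
- (b) Recolor $v_2$ with $r'$.
- (c) Choose $b\in A$. Recolor with $r'$ whichever of $v_2,v_3$ has color $b$, and recolor with $r$ all other vertices of color $b$.

Each result is a coloring, because $r$ is new, and $r'$ is either new or placed on a vertex with no neighbor in $K$. In each, $\mathbf C_k$ has three colors. Any other cycle $\mathbf C_{k'}$ has at least three if $\varphi(k')$ does not occur on $P$. If it does occur, then $\varphi(k')=r'$ and $m\ge3$, we are in case (b) or (c), and $P$ itself has three colors. So all these colorings are acyclic.

Set all $w$-variables to 1, except for $w_b=0$ in (c). The resulting solutions have $s=0$, whereas setting $w_b=1$ in (c) gives $s=m-1>0$.

Let $f=\lambda x+\mu w-\lambda_0$ vanish on the face $s=0$. Since (b) does not use $r$, we have $\mu_r=0$. Comparing (b) with (a) at $v_2$ gives $\lambda_{v_2r}=\lambda_{v_2r'}$. Comparing the instances of (a) gives
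$$\lambda_{v\varphi(v)}-\lambda_{vr}=\lambda_{v_2\varphi(v_2)}-\lambda_{v_2r}\qquad\text{for all }v\in\mathbf C_k .\tag{3.6}$$
As $k$ and the coloring of $\mathbf C_k$ were chosen independently of $r$, it follows that no $\lambda_{vr}$ depends on $r\in R$. After subtracting multiples of the equations (2.1), we may assume that all these coefficients are 0. Then (3.6) says that $\lambda_{v\varphi(v)}=\lambda_{v_2\varphi(v_2)}$ on $\mathbf C_k$.

Evaluating $f$ at (c), with $A=\{a,b\}$, now gives $\mu_a+m\lambda_{v_2\varphi(v_2)}=\lambda_0$. Here $a$ and $\varphi(v_2)$ range independently over $A$. So $\mu_{c_0}$ and $\mu_{c_1}$ have a common value $\nu$, and all $\lambda_{va}$ with $a\in A$ have a common value $\alpha$. Solutions (c) and (a) give
$$\nu+m\alpha=\lambda_0=2\nu+(2m-1)\alpha .$$
Hence $\nu=-(m-1)\alpha$ and $\lambda_0=\alpha$. Thus $f=-\alpha s$, and Lemma 2.1 applies. □

## 4. Conclusions

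In covering form, the basket inequality excludes colorings in which the cycle has two prescribed colors, and its facet property can be read off from small modifications of those colorings. This gives the characterization of Braga and Marenco under its original hypotheses. With disjoint cliques of equal size, it also shows where a cycle vertex outside the cliques is needed.

As in the corresponding theorems of [4], our facet statements concern the graph that supports the inequality. We have not treated the extensions to larger graphs sketched there, nor the replicated two-color inequalities with several nontrivial cliques. It would be interesting to know whether they admit equally short proofs.
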